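# On the Number of Disjunctions Needed for Combinatorial Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Letchford (2001) derived several exponentially large classes of inequalities from short, fixed lists of disjunctions. Such a list yields a compact extended formulation whenever the initial relaxation has one. This paper shows that the converse fails. The terms of a disjunction may be arbitrary linear systems in the original variables, and its *size* is the total number of inequalities in them.

For the *acyclic subdigraph* problem on $n$ vertices, with all dicycle inequalities given for free, deriving the Möbius ladder inequalities in one round from $q$ disjunctions of size at most $s$ requires $\log q\cdot\log s=\Omega(n)$, unless $s=2^{\Omega(\sqrt n)}$. A construction attains $\log q\cdot\log s=O(n\log^2 n)$, and the least total size is $2^{n^{1/2+o(1)}}$. The same lower bound holds for the $\{0,\frac12\}$-cuts of a system in general integer variables with two odd coefficients per row. Finally, starting from a relaxation of polynomial size, $\Omega(\log\log n)$ rounds of polynomial size are needed to obtain the *spanning tree* polytope or the dicycle inequalities.

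**Keywords:** integer programming, disjunctive cuts, extended formulations, acyclic subdigraph problem, spanning trees

## 1. Introduction

One disjunction can yield exponentially many cutting planes, all of which can be separated by linear programming (Balas, 1979, 1998). Letchford (2001) used this fact to separate classes of inequalities for six combinatorial optimization problems. For five of them, his disjunctions form a polynomial-size list that is fixed in advance. The exception is the acyclic subdigraph problem. There, the disjunctions for the *Möbius ladder* inequalities are selected from an exponential family once the point to be separated is known.

Letchford also remarked that a short list for the blossom inequalities would give a compact extended formulation of the matching polytope, in the sense of Yannakakis (1991). Rothvoss (2017) has since ruled this out. It is natural to ask whether this is the only obstacle. *If a class of inequalities is implied by a compact extended formulation, is it implied by a short fixed list of disjunctions? In particular, does the exceptional sixth problem have such a list?*

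Both answers are negative. We allow disjunctions with arbitrary linear terms in the original variables, and count the inequalities in those terms. The results are as follows.

- The least total size of a list implying all Möbius ladder inequalities in one round lies between $2^{\Omega(\sqrt n)}$ and $2^{O(\sqrt n\log n)}$. We also obtain a nearly tight trade-off between the number of disjunctions and their size (Theorems 1 and 2).
- One round for the spanning tree polytope, starting from the bounds and the cardinality equation, needs total size $2^{\Omega(\sqrt n)}$ (Theorem 3).
- Starting from polynomially many inequalities, no bounded number of polynomial-size rounds yields the spanning tree polytope or the dicycle inequalities (Theorem 4).
- For systems with at most two odd coefficients per row, a short list yields all $\{0,\frac12\}$-cuts when the variables are binary. For general integer variables this is false (Proposition 1 and Theorem 5).

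The closest earlier work concerns a single linear system, that is, one disjunction with one term. Jeroslow (1975) proved an exponential lower bound for the 0-1 vectors of a given parity. Kaibel and Weltge (2015) did so for spanning trees and other sets, and we borrow their two-rail parity gadget. Their bounds need only the weaker hypothesis that infeasible integer points are cut off, but they do not extend to unions of polyhedra. Indeed, the parity polytope is obtained by one disjunction on the sum of the variables.

There are also lower bounds for branching and cutting with splits and their generalizations (e.g., Dash and Dubey, 2021; Dey et al., 2023). They depend on the restricted form of the disjunctions, whereas here any single valid inequality is a disjunction of size one. Fiorini et al. (2021) build relaxations from Boolean formulas, using intersections and convex hulls of unions. In Section 5 we bound the power of such formulas when their inputs are arbitrary inequalities. None of our lower bounds follows from extension complexity, since every class considered is implied by a compact extended formulation.

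Section 2 contains the definitions and Section 3 two general lemmas. Section 4 treats acyclic subdigraphs and spanning trees. Section 5 deals with several rounds of cuts, and Section 6 with $\{0,\frac12\}$-cuts. Open questions appear in Section 7.

## 2. Notation and definitions

Logarithms are to base 2, and $[k]=\{1,\dots,k\}$. The dimension and codimension of a set are those of its affine hull. We use two standard counting facts. An affine space of dimension $d$ contains at most $2^d$ 0-1 vectors (Odlyzko, 1988), and $\sum_{j\le L/4}\binom Lj\le 2^{0.82L}$.

Let $X$ be a set of feasible integer solutions and $P\supseteq X$ a polyhedron. A *disjunction* is a finite list of systems $C^jx\le d^j$, called *terms*, such that each point of $X$ satisfies at least one term. The coefficients are arbitrary reals. The *size* is the total number of inequalities in the terms, with each term counting at least one. The inequalities defining $P$ are not counted.

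A *cut* from the disjunction is an inequality valid for every $P^j=\{x\in P:C^jx\le d^j\}$. These cuts define a polyhedron, the closed convex hull of $\bigcup_jP^j$, which we call the *hull* of the disjunction. A list of disjunctions *implies* an inequality if it is valid for the intersection of their hulls. Replacing $P$ by this intersection is one *round*.

A *root* of an inequality is a feasible solution that satisfies it with equality.

**Lemma 1.** *Let $W$ be an affine space spanned by $X\cap W$, and let $\ell\ge0$ induce a facet of $\operatorname{conv}(X\cap W)$. If a list implies $\ell\ge 0$, then $\ell\ge0$ holds on $H\cap W$ for the hull $H$ of a single member of the list.*

**Proof:** Work inside $W$, and let $H_1,\dots,H_q$ be the hulls. By Farkas' Lemma, $\ell=\sum_a\ell_a$, where $\ell_a$ is affine and non-negative on $H_a\cap W$. Each $\ell_a$ vanishes on the roots of $\ell$ and is therefore a multiple of $\ell$. One of the multipliers is positive. □

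## 3. Two general lemmas

### 3.1. Products of parity polytopes

Let $\mathcal O$ and $\mathcal E$ be the sets of vectors in $\{0,1\}^L$ of odd and even weight. Write $t\in\mathbb R^{L^2}$ as $L$ *blocks* $t_1,\dots,t_L\in\mathbb R^L$. For $(i,v)\in[L]\times\mathcal E$, define the *parity function*

$$p_{i,v}(t)=\sum_{j:v_j=0}t_{ij}+\sum_{j:v_j=1}(1-t_{ij})-1 .$$

On $\mathcal O^L$ this function is non-negative, and it vanishes exactly when $t_i$ is a neighbour of $v$ in the cube.

**Lemma 2.** *Let $b\ge1$ and $L\ge1400b$. Let $T\subseteq[0,1]^{L^2}$ be defined by the bounds and at most $2^b$ further inequalities, and let $Y\subseteq T\cap\mathcal O^L$ satisfy $|Y|\ge2^{-b}|\mathcal O|^L$. Then at least two thirds of the pairs $(i,v)$ have both of the following properties:*

- *$p_{i,v}$ vanishes at some point of $Y$;*
- *at some point of $T$, $p_{i,v}$ is negative and all other parity functions are non-negative.*

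**Proof:** First, a set $A\subseteq\mathcal O$ of codimension $r$ satisfies

$$|A|\le(3/4)^r|\mathcal O|. \tag{1}$$

For $r\ge2$ this follows from $|A|\le2^{L-r}$. For $r=1$, choose three coordinates, one of which occurs in the equation satisfied by $A$. Fixing the other coordinates partitions $\mathcal O$ into affinely independent quadruples, and the equation fails at some point of each.

*A potential function.* For non-empty $Z\subseteq\mathcal O^m$, let $\kappa(Z)$ be the codimension of $Z$ plus the codimensions of its $m$ block projections. Put

$$\Phi(Z)=(9/8)^{\kappa(Z)}\,|Z|/|\mathcal O|^m .$$

Let $A$ be the projection of $Z$ on its first block, and let $r$ be its codimension. For $a\in A$, let $Z_a\subseteq\mathcal O^{m-1}$ be the fibre over $a$. We have $\dim Z\ge\dim A+\dim Z_a$, and the block projections of $Z_a$ are contained in those of $Z$. Hence

$$e(a):=\kappa(Z_a)-\kappa(Z)+2r\ge0 .$$

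Call $a$ *clean* if $a\in A$ and $e(a)=0$. Let $\lambda=\max_a\Phi(Z_a)/\Phi(Z)$. From $\sum_a|Z_a|=|Z|$ and (1),

$$1\le\lambda\,(9/8)^{2r}\frac1{|\mathcal O|}\sum_{a\in A}(8/9)^{e(a)}\le\lambda\,(243/256)^r .$$

Thus $\lambda\ge1$. If $\lambda\le1.005$, then $r=0$, and the fraction $\beta$ of $\mathcal O$ that is not clean satisfies $1\le1.005(1-\beta/9)$. In that case $\beta<1/20$.

Starting from $Y$, pass $L$ times to a fibre of largest potential. The potential starts at $2^{-b}$ or more and ends at 1. So $\lambda>1.005$ in at most $140b\le L/10$ steps.

*The remaining steps.* Fix a step $i$ with $\lambda\le1.005$. Regard the current set $Z$ and its fibres as subsets of $Y$ in which the earlier blocks are fixed. Suppose that an affine function $f$ vanishes on the fibre over a clean value $a$. Then:

(a) On $\operatorname{aff}Z$ we have $f(t)=g_f(t_i)$ for a unique affine function $g_f$ on $\mathbb R^L$. This is because $\operatorname{aff}Z$ projects onto $\mathbb R^L$ and $\dim Z=L+\dim Z_a$.

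(b) If $f$ depends only on one block $i'\ne i$, then $f$ vanishes on $Z$. This is because the projections of $Z$ and $Z_a$ on block $i'$ have the same affine hull.

Since $\beta<1/20$, at least four fifths of the $v\in\mathcal E$ have $3L/4$ or more clean neighbours. These $v$ have the first property. Suppose one of them lacks the second. By Farkas' Lemma, $p_{i,v}$ is then a non-negative combination of the constant 1, the slacks of the inequalities of $T$, and the other parity functions.

Every function used in this combination vanishes on the fibres over the clean neighbours of $v$. The constant is therefore not used. Nor is $p_{i,v'}$ for $v'\ne v$, since $v$ and $v'$ have at most two common neighbours. Any parity functions used from other blocks vanish on $Z$, by (b). By (a), $p_{i,v}$ is thus a non-negative combination of functions $g_f$, where $f$ runs over the slacks used.

Since $p_{i,v}=-1$ at $t_i=v$, some such $f$ has $g_f(v)<0$. But $g_f$ vanishes at $3L/4$ or more neighbours of $v$. In each corresponding coordinate $j$, the coefficient of $g_f$ is positive if $v_j=0$ and negative if $v_j=1$. So $v$ is within Hamming distance $L/4$ of a vector determined by $f$. This happens for at most $(2^b+2L^2)2^{0.82L}\le|\mathcal E|/20$ vectors $v$.

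The fraction of pairs with both properties is therefore at least $\frac9{10}\cdot\frac34>\frac23$. □

### 3.2. Colourings of routes

The next lemma finds a product of parity polytopes among the inequalities handled by one disjunction. It is in the spirit of the restriction and round elimination arguments of communication complexity (Karchmer and Wigderson, 1990; Miltersen et al., 1998).

Let $V$ be a set of vertices and $\Gamma$ a finite non-empty set of labels. A *segment* is a sequence of $L+1$ distinct vertices. An *item* is a segment with a label. A *route* is a sequence of $h$ items with disjoint segments.

A *strip* consists of $2(L+1)$ distinct vertices, named $(j,a)$ for $0\le j\le L$ and $a\in\{0,1\}$. Given $L$ strips and $(i,v)\in[L]\times\mathcal E$, let $\sigma(i,v)$ be the segment in strip $i$ with vertices $(j,\,v_1+\dots+v_j \bmod 2)$. It runs from $(0,0)$ to $(L,0)$.

**Lemma 3.** *Let $|V|\ge2(h+L)(L+1)$, and colour the routes with $q\le2^{h/10}$ colours. One can choose a colour, a position $g\in[h]$, two candidate items for each other position, and $L$ strips, with all candidates and strips vertex-disjoint, so that at least nine tenths of the triples $(i,v,c)\in[L]\times\mathcal E\times\Gamma$ are covered. Here a triple is covered if some route of the chosen colour has the item $(\sigma(i,v),c)$ in position $g$ and a candidate in every other position.*

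**Proof:** Choose two items for every position, uniformly subject to all $2h$ segments being disjoint. Each $\xi\in\{0,1\}^h$ then selects a route, so the cube is coloured. A colour class of density $\delta$ is constant in at most $\log(1/\delta)$ coordinates, and $\sum\delta\log(1/\delta)\le\log q$.

Choose $\xi$ and $g$ uniformly. With probability at least $1-(\log q)/h\ge 9/10$, some $\xi'$ with $\xi'_g\ne\xi_g$ has the colour of $\xi$. Fix everything except the item in position $g$ that $\xi$ does not select, so that the conditional probability is still at least $9/10$. This fixes the colour and the candidates.

The remaining item is uniform among the items on the set $R$ of unused vertices, and $|R|\ge2L(L+1)$. Place $L$ disjoint strips in $R$ uniformly at random. Each $\sigma(i,v)$ is a uniform segment in $R$, so the expected fraction of covered triples is at least $9/10$. □

Given these choices, a source and a sink, we define an acyclic *network*. It contains the arcs along each candidate and all four arcs from layer $j-1$ to layer $j$ of each strip. It also has an arc from every last vertex in one position to every first vertex in the next. The source precedes position 1 and the sink follows position $h$. In position $g$, the first and last vertices are the vertices $(0,0)$ and $(L,0)$ of the strips.

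For $t\in[0,1]^{L^2}$, the arc from $(j-1,a)$ to $(j,a')$ in strip $i$ has *length* $t_{ij}$ if $a=a'$, and $1-t_{ij}$ otherwise. All other arcs have length zero. Every source–sink dipath uses exactly one segment $\sigma(i,v)$, and its length is

$$1+p_{i,v}(t). \tag{2}$$

## 4. Analysis of two problems

### 4.1. The acyclic subdigraph problem

Consider the complete digraph on $n$ vertices. We complement the usual variables, so $y_e=1$ means that arc $e$ is deleted. Let $P$ be defined by $0\le y\le1$ and the *dicycle inequalities* $y(C)\ge1$. Let $X$ be its set of integer points.

A *Möbius ladder* (Grötschel et al., 1985) is a union $M$ of dicycles $C_0,\dots,C_{2k}$, where $k\ge1$. Cyclically consecutive dicycles share a dipath, other pairs share no arc, and no arc lies in three of the dicycles. Its inequality is

$$y(M)\ge k+1. \tag{3}$$

**Theorem 1.** *There is a constant $\gamma>0$ such that the following holds whenever $2\le s\le2^{\gamma\sqrt n}$. If $q$ disjunctions, each of size at most $s$, imply all inequalities (3) with $k=1$, then $\log q\cdot\log s\ge\gamma n$.*

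**Proof:** Put $b=1+\log s$, $L=\lceil1400b\rceil$, $h=\lfloor n/(20(L+1))\rfloor$ and $\Gamma=\{0,1\}^L$. For small enough $\gamma$ we have $h/10\ge\gamma n/\log s$, and the vertex sets below fit into the digraph. It suffices to derive a contradiction from $q\le2^{h/10}$.

*The ladders.* Take disjoint vertex sets $V_0,V_1,V_2$, with a source $a_j$ and a sink $z_j$ in $V_j$. The set $V_0$ has $2(h+L)(L+1)$ further vertices, and $V_1$ is a copy of $V_0$. The set $V_2$ carries a dipath of $hL$ arcs from $a_2$ to $z_2$, together with a private two-arc detour around each arc.

A route on $V_0\setminus\{a_0,z_0\}$ defines three dipaths. Concatenating its segments gives a dipath $D_0$ from $a_0$ to $z_0$, and $D_1$ is its copy in $V_1$. The $hL$ bits of its labels specify which detours are taken by a dipath $D_2$ from $a_2$ to $z_2$.

Add the six *links* $(z_i,a_j)$, $i\ne j$. Any two of the dipaths form a dicycle with two links, so we obtain a ladder with $k=1$. Let $W$ be the affine space in which $y=0$ on the links and $y=1$ on every other arc not inside some $V_j$. On $W$, inequality (3) reads

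$$y(D_0)+y(D_1)+y(D_2)\ge2. \tag{4}$$

The set $X\cap W$ spans $W$, since it is feasible to keep at most one arc besides the links. We check that (4) induces a facet of its convex hull. Keeping the links and $D_0\cup D_1\cup D_2$, except for two arcs $e,e'$ from different dipaths, gives a root.

Any further arc $f$ inside $V_j$ can be added to some such root. If $f$ closes a dicycle with $D_j$, take $e$ on that dicycle. Otherwise, take $e$ and $e'$ outside $V_j$. An equation satisfied by all roots therefore has coefficient zero on $f$. Its coefficients on $e$ and $e'$ have a constant sum, so they are all equal. It is thus a multiple of the equality form of (4).

By Lemma 1, we can colour each route by a disjunction for which (4) holds on every $P^j\cap W$. Apply Lemma 3, and consider only the chosen disjunction from now on.

*A family of points.* For $t\in[0,1]^{L^2}$ and $w\in[0,1]^L$, define $y(t,w)\in W$ as follows. In both $V_0$ and $V_1$, the arcs of the network receive their lengths. In $V_2$, the $j$th of the $L$ arcs belonging to position $g$ receives $w_j$, and the first arc of its detour receives $1-w_j$. The other arcs of the dipath and its detours receive 0. All remaining arcs inside the $V_j$ receive 1.

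The source–sink distances along the arcs of the three structures are

$$d_0=d_1=1+\min_{i,v}p_{i,v}(t),\qquad d_2=\sum_j\min\{w_j,1-w_j\}.$$

A dicycle that avoids the arcs fixed at 1 traverses at least two of the structures. Hence

$$y(t,w)\in P\quad\text{if}\quad 2d_0\ge1\ \text{ and }\ d_0+d_2\ge1. \tag{5}$$

In particular, $y(t,c)\in X$ for all $(t,c)\in\mathcal O^L\times\Gamma$. If $(i,v,c)$ is covered, then by (2) and (4),

$$2p_{i,v}(t)+\|w-c\|_1\ge0 \tag{6}$$

whenever $y(t,w)$ lies in $P$ and satisfies a term.

*Choosing a term.* Call $c$ *rich* if $(i,v,c)$ is covered for at least half of the pairs $(i,v)$. There are at least $2^{L-1}\ge2s$ rich labels. Assign each $(t,c)\in\mathcal O^L\times\Gamma$ to a term satisfied by $y(t,c)$. Call $(t,c)$ *paired* if some $(t,c')$ with $c'\ne c$ is assigned to the same term.

For each $t$, at most $s$ labels are unpaired. So there are a rich label $c$ and a term such that

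$$Y=\{t:(t,c)\text{ is paired and assigned to this term}\}$$

has density at least $1/(2s)=2^{-b}$ in $\mathcal O^L$. Let $T$ consist of all $t\in[0,1]^{L^2}$ for which $y(t,c)$ satisfies the inequalities of the term.

Since $\frac23+\frac12>1$, Lemma 2 gives a covered triple $(i,v,c)$ and two points. The first, $t^\circ\in Y$, has $p_{i,v}(t^\circ)=0$. The second, $t^*\in T$, has $p_{i,v}(t^*)=-\mu<0$ and all other parity functions non-negative. Averaging $t^*$ with $t^\circ$, we may assume $\mu\le\frac12$.

Choose $c'\ne c$ with $(t^\circ,c')$ assigned to the term. Put $\Delta=\|c'-c\|_1$ and $\eta=\mu/(\mu+\Delta)<\frac12$. Let

$$(t,w)=(1-\eta)(t^*,c)+\eta(t^\circ,c'),\qquad\delta=\eta\Delta=(1-\eta)\mu\in(0,\tfrac12].$$

By convexity, $y(t,w)$ satisfies the term. It has $d_0=1-\delta$ and $d_2=\delta$, so it lies in $P$ by (5). Yet the left hand side of (6) equals $-2\delta+\delta<0$. □

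The upper bound uses intermediate checkpoints on a path, a device familiar from Savitch (1970).

**Theorem 2.** *For every integer $r$ with $1\le r\le n$, there is a list of $n^{O(n/r)}$ disjunctions, each of size $n^{O(r)}$, that implies all Möbius ladder inequalities.*

**Proof:** Let $\Sigma(u,u')$ be the system of inequalities $y(Q)\ge1$ over all dipaths $Q$ from $u$ to $u'$ with at most $r$ arcs. A solution satisfies this system if $u'$ precedes $u$ in a topological order of its kept arcs.

An *itinerary* is a sequence of distinct vertices with at most $\lceil n/r\rceil$ steps. Take an itinerary $I$ from $a$ to $z\ne a$, and itineraries $I',I''$ from $z$ to $a$. For each such triple, form a disjunction with two kinds of term:

- $\Sigma(u,u')$, for each step $(u,u')$ of $I$;
- $\Sigma(u,u')$ together with $\Sigma(w,w')$, for each step $(u,u')$ of $I'$ and each step $(w,w')$ of $I''$.

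If $z$ precedes $a$ in a topological order, some step of $I$ goes backwards. Otherwise some step of each of $I'$ and $I''$ does. So the disjunction is valid, and the counts are as stated.

Given a ladder, let $D$ be the dipath shared by $C_0$ and $C_{2k}$. Form $I,I',I''$ from the ends and every $r$th vertex of $D$, $C_0\setminus D$ and $C_{2k}\setminus D$, respectively.

*Terms of the first kind* give $y(D)\ge1$. Add the dicycle inequalities for $C_1,C_3,\dots,C_{2k-1}$.

*Terms of the second kind* give $y(C_0\setminus D)\ge1$ and $y(C_{2k}\setminus D)\ge1$. Add the dicycle inequalities for $C_2,C_4,\dots,C_{2k-2}$.

In each case we have used $k+1$ disjoint subsets of $M$, and (3) follows. □

**Corollary 1.** *The least total size of a list implying all Möbius ladder inequalities is at least $2^{\Omega(\sqrt n)}$ and at most $2^{O(\sqrt n\log n)}$. Such a list has $2^{\Omega(n/\log n)}$ members if each has polynomial size, and $2^{\Omega(n)}$ members if each is a split disjunction.*

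Auxiliary variables remove the difficulty. Taking $r=n$, one-step itineraries suffice, which gives $O(n^2)$ disjunctions $\Sigma(a,z)\vee\Sigma(z,a)$. Their terms are exponentially large, but they and $P$ can be written compactly with shortest path potentials. The union formulation of Balas (1998) then gives a compact extended formulation of a relaxation of $X$ that satisfies all of (3).

### 4.2. The spanning tree problem

Let $X$ consist of the incidence vectors of spanning trees of $K_n=(V,E)$, and let $P=\{x\in[0,1]^E:x(E)=n-1\}$. The convex hull of $X$ is obtained by adding the inequalities

$$x(E(S))\le|S|-1\qquad(2\le|S|\le n-1) \tag{7}$$

(Edmonds, 1971). It is well known that each of them induces a facet. The polytope has an extended formulation of size $O(n^3)$ (Martin, 1991).

**Theorem 3.** *If at most $2^{n/10}$ disjunctions imply all inequalities (7), then one of them has size $2^{\Omega(\sqrt n)}$.*

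**Proof:** Let $n$ be large and fix a vertex $r$. By Lemma 1, one disjunction yields (7) for more than $2^{0.82n}$ sets $S$ containing $r$. By the Sauer–Shelah lemma (Sauer, 1972), there is a set $U\subseteq V\setminus\{r\}$ with $|U|\ge n/4$ such that every subset of $U$ equals $S\cap U$ for one of these sets.

Place $L=\Theta(\sqrt n)$ disjoint strips in $U$. Define $x(t)$ to be one minus the length on each strip edge. Let it be 1 on the edges from $r$ to the vertices $(0,0)$ and $(L,0)$ of each strip, and on the edges from $r$ to all vertices outside the strips. Let it be 0 elsewhere. Then $x(t)\in P$ for $t\in[0,1]^{L^2}$. For $t\in\mathcal O^L$ it is a spanning tree, because each strip splits into two paths, each joined once to $r$.

If $S\cap U$ is the vertex set of $\sigma(i,v)$, the slack of (7) at $x(t)$ is $p_{i,v}(t)$. Every term therefore defines a polytope $T\subseteq[0,1]^{L^2}$ on which all parity functions are non-negative. If the disjunction has size at most $s$, with $s\ge2$, some such $T$ contains a fraction $1/s$ of $\mathcal O^L$. Lemma 2 forces $L<1400\log s$. □

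## 5. Several rounds of cuts

A bounded number of polynomial-size rounds still gives a compact extended formulation. This larger family of formulations is also insufficient.

**Theorem 4.** *There is a constant $\gamma'>0$ with the following property. Let $X$ be the set of spanning trees, or of acyclic subdigraphs, on $n$ vertices. Start from a polyhedron containing $X$ and defined by at most $N$ inequalities, and perform $d$ rounds, each of total size at most $N$. If the result satisfies all inequalities (7), or all dicycle inequalities respectively, then*

$$\log N\ge n^{\gamma'/6^d}-5 .$$

*In particular, $d=\Omega(\log\log n)$ when $N$ is polynomial in $n$.*

We remove one round at a time. The first tool reduces all but one factor of a product to a 0-1 cube.

**Lemma 4.** *Let $\mu$ be a probability measure on a finite set $X$. Let $A\subseteq X^k\times\{0,1\}^m$ have measure at least $2^{-B}$, with the uniform measure on the cube, and let $k\ge24B/\varepsilon$. Then, for at least three quarters of the indices $i$, there are points $x_j^0,x_j^1\in X$ $(j\ne i)$ such that*

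$$F_i(x):=\Pr_{\xi,z}\big[(x_1^{\xi_1},\dots,x_{i-1}^{\xi_{i-1}},x,x_{i+1}^{\xi_{i+1}},\dots,x_k^{\xi_k},z)\in A\big]\ge2^{-B-6}$$

*on a set of $x$ of measure at least $1-\varepsilon$. Here $\xi$ and $z$ are uniform 0-1 vectors.*

**Proof:** Draw all $2k$ points independently from $\mu$, and draw $\xi$, $z$ and $i$ uniformly. Condition on the event that $(x_1^{\xi_1},\dots,x_k^{\xi_k},z)\in A$. Given the $2k$ points, let $A'$ be the set of $(\xi,z)$ for which this event holds, and let $\alpha$ be its density. Under the conditioning, $\mathbb E[1/\alpha]\le2^B$, so $\mathbb E\log(1/\alpha)\le B$.

Call $i$ *biased* if $\xi_i$ takes one value on less than a ninth of $A'$. Such a coordinate has entropy below $2/3$ on $A'$. By subadditivity of entropy, at most $3\log(1/\alpha)$ indices are biased. Thus $i$ is biased with probability at most $3B/k\le\varepsilon/8$.

Let $G$ be the event $F_i(x_i^{\xi_i})\ge2^{-B-3}$. By Bayes' rule it fails with probability at most $1/8$. Let $G'$ be the event that $i$ and the pairs with $j\ne i$ fail the conclusion of the lemma.

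The unused point $x_i^{1-\xi_i}$ has distribution $\mu$, independently of the data that determine $G$ and $G'$. So, given $G\cap G'$, with probability greater than $\varepsilon$ we have $F_i(x_i^{1-\xi_i})<2^{-B-6}$, and then $i$ is biased. Hence $\Pr(G\cap G')\le1/8$ and $\Pr(G')\le1/4$. □

A *formula* of depth 0 and width $w$ is a conjunction of at most $w$ linear inequalities. A formula of depth $d+1$ and width $w$ is a conjunction of at most $w$ clauses, each an 'or' of at most $w$ formulas of depth $d$ and width $w$. A formula *accepts* the points at which it is true. Its *body* is the polyhedron obtained by reading 'and' as intersection and 'or' as the closed convex hull of the union.

The body contains every accepted point. Substituting an affine map for the variables gives a formula that accepts the preimages of accepted points, and the map sends the new body into the old one.

An *instance* $(X,\mathcal L)$ consists of a finite full-dimensional set $X\subseteq\mathbb R^D$ and a non-empty list $\mathcal L$ of affine functions $\ell$, where each $\ell\ge 0$ induces a facet of $\operatorname{conv}X$. It is *$(d,b,\varepsilon)$-hard* if there is a probability measure $\mu$ on $X$ such that, for every $m\ge0$, no formula of depth $d$ and width $2^b$ on $\mathbb R^D\times\mathbb R^m$ satisfies both of these conditions:

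- the *heavy* points have measure at least $1-\varepsilon$, where $x$ is heavy if $(x,z)$ is accepted for a fraction at least $2^{-b}$ of the $z\in\{0,1\}^m$;
- at least half of the functions in $\mathcal L$ are non-negative on the body.

An instance $(X',\mathcal L')$ is an *$(h,k)$-composition* of $(X,\mathcal L)$ if $\mathcal L'$ is indexed by the vectors $\alpha\in([k]\times\mathcal L)^h$, and there are affine maps $\varphi_1,\dots,\varphi_h$ with $\varphi_g(X^k)\subseteq X'$ and

$$\ell'_\alpha(\varphi_g(x_1,\dots,x_k))=\ell(x_i)\qquad\text{whenever }\alpha_g=(i,\ell).$$

**Lemma 5.** *Let $b\ge1$ be an integer, $B=(b+1)^2$, $0<\varepsilon\le1$, $h=10B$ and $k\ge24B/\varepsilon$. Let $(X',\mathcal L')$ be an $(h,k)$-composition of $(X,\mathcal L)$ of dimension $D'$, and put $\varepsilon'=1/(8(D'+h))$. Then $(X',\mathcal L')$ is $(0,b,\varepsilon')$-hard. If $(X,\mathcal L)$ is $(d,B+6,\varepsilon)$-hard, then $(X',\mathcal L')$ is $(d+1,b,\varepsilon')$-hard.*

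**Proof:** Let $\mu$ be the measure in the hypothesis, or any measure for the first claim. For each $\ell'\in\mathcal L'$, fix a *basis* of $D'$ affinely independent roots. Let $\mu'$ be the equal mixture of two distributions. The first picks a uniform $\ell'$ and a uniform point of its basis. The second picks a uniform $g$ and applies $\varphi_g$ to a sample from $\mu^k$.

Suppose a formula satisfies both conditions for $\mu'$. The fraction of $\ell'$ whose basis is not entirely heavy is at most $2D'\varepsilon'\le1/4$. So at least a quarter of the $\ell'$ are non-negative on the body and have a heavy basis.

For such an $\ell'$, Farkas' Lemma gives $\ell'=\sum_a\ell_a$, where $\ell_a$ is non-negative on the body of the $a$th conjunct. Each $\ell_a$ vanishes at all accepted points lying over the basis. The affine functions with this property form a space of dimension at most $b+1$. Indeed, their $z$-parts are constant on a subset of the cube of codimension at most $b$, and those with zero $z$-part are multiples of $\ell'$. By Carathéodory's theorem, some $b+1$ conjuncts already imply $\ell'\ge0$. (Conforti et al., 2020, use a similar count to bound the number of auxiliary variables in a formulation.)

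One choice of $b+1$ conjuncts serves a fraction at least $2^{-b(b+1)-2}\ge2^{-B}$ of the indices $\alpha$. Discard the other conjuncts. For some $g$, the projection of this set of indices on coordinate $g$ has density at least $2^{-B/h}>9/10$.

Substitute $\varphi_g$. For at least four fifths of the $i\in[k]$, at least half of the functions $\ell(x_i)$ are now non-negative on the body. Since $2h\varepsilon'\le1/4$, the new formula accepts a subset of $X^k\times\{0,1\}^m$ of measure at least $2^{-b-1}$.

*Depth 0.* The body is a non-empty intersection of $b+1$ halfspaces. The linear parts of functions that are non-negative on it span a space of dimension at most $b+1$. But we have $4k/5>b+1$ such functions, non-constant and on disjoint sets of variables. This is a contradiction.

*Depth $d+1$.* Select one alternative from each remaining clause, so that their conjunction accepts a set of measure at least $2^{-b-1-b(b+1)}=2^{-B}$. This conjunction has depth $d$ and width at most $(b+1)2^b\le2^{B+6}$, and its body lies in the previous body. Choose an index $i$ among the four fifths above for which Lemma 4 also succeeds. For $j\ne i$, substitute $x_j=(1-\xi_j)x_j^0+\xi_jx_j^1$ with new variables $\xi_j$. The resulting formula contradicts the hardness of $(X,\mathcal L)$. □

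**Proof of Theorem 4:** We first show that both problems admit compositions.

*Spanning trees.* Use coordinates in the affine hull, and let $\mathcal L$ consist of slacks of (7) for sets containing a fixed vertex $r$. Begin with $K_4$ and one such set. To compose, take $h$ groups of $k$ copies, all sharing $r$, and complete the graph. The index $\alpha$ selects one copy and one set in each group, and $\ell'_\alpha$ is the slack for the union of these sets. The map $\varphi_g$ places $x_1,\dots,x_k$ on group $g$ and joins all other vertices directly to $r$.

*Dicycles.* For an acyclic two-terminal digraph, take the 0-1 vectors with $y(Q)\ge1$ for all source–sink dipaths $Q$, and let $\mathcal L$ consist of the slacks of these inequalities. Begin with a dipath of two arcs. To compose, join $k$ copies in parallel, and then $h$ such groups in series. The map $\varphi_g$ sets $y=0$ outside group $g$.

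Every $Q$ in these digraphs is chordless. We therefore obtain roots by keeping all but one arc of $Q$, and optionally one arc outside $Q$. This shows that $y(Q)\ge1$ induces a facet. Adding an arc from sink to source with $y=0$ turns these inequalities into dicycle inequalities.

Now put $b=b_d=\lceil\log(2N)\rceil$ and $b_{j-1}=(b_j+1)^2+6$, so that $b_j+3\le(b+3)^{2^{d-j}}$. Apply Lemma 5 repeatedly, with $\varepsilon=1$ the first time and with $k$ as small as permitted. For $j=0,\dots,d$ we obtain a $(j,b_j,\varepsilon_j)$-hard instance on $n_j$ vertices, where $1/\varepsilon_j\le16n_j^2$ and

$$n_j=O\big((b_j+1)^4\,n_{j-1}^3\big),\qquad n_{-1}\le4 .$$

It follows that $n_d\le(b+3)^{C6^d}$ for an absolute constant $C$.

The result of $d$ rounds is the body of a formula of depth $d$ and width $2N$ that accepts every feasible solution. If $n\ge n_d$, we can restrict this formula to the hard instance, by joining surplus vertices to $r$ or deleting surplus arcs. That contradicts hardness with $m=0$. Hence $n<(\log N+5)^{C6^d}$. □

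## 6. Comparison with $\{0,\frac12\}$-cuts

Let $Ax\le b$ be an integer system. Its non-trivial $\{0,\frac12\}$-cuts have the form $\sum_{r\in R}y_r\ge1$. Here $y_r$ is the slack of row $r$, and the rows in $R$ sum to an inequality with even coefficients and odd right hand side. Caprara and Fischetti (1996) separate these cuts by shortest paths when each row of $A$ has at most two odd entries. Letchford (2001) asked for an analytical comparison of their approach with the disjunctive one.

For binary variables, the odd cycle argument of Lovász and Schrijver (1991) adapts as follows.

**Proposition 1.** *Suppose the system has $m$ rows and $n$ variables, includes $0\le x\le1$, and has at most two odd coefficients per row. Then $n$ disjunctions of size $4m+2$ imply all its $\{0,\frac12\}$-cuts.*

**Proof:** Put $x_0=0$, and regard row $r$ as an edge $uv$ joining its odd positions, padded with 0 if necessary. By parity, integer solutions satisfy $y_r\ge|x_u-x_v|$ when $b_r$ is even, and $y_r\ge|1-x_u-x_v|$ when $b_r$ is odd. For each $u\in[n]$, add these $2m$ linear inequalities to both terms of $(x_u\le0)\vee(x_u\ge1)$.

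The edge set $R$ of a cut has even degrees, so it contains a cycle, possibly a loop, with an odd number of odd $b_r$. Let $u$ lie on this cycle. The triangle inequality along the cycle gives $\sum_{r\in R}y_r\ge|x_u-(1-x_u)|$. The right hand side equals 1 in both terms of the disjunction for $u$, and always if $u=0$. □

For general integers, consider the system

$$x_u+x_v+2w_{uv}\le3\qquad(uv\in E(K_n)), \tag{8}$$

with all variables integer and unbounded. Letchford used the case $n=3$ to exhibit a $\{0,\frac12\}$-cut that is neither a simple nor a multiple-choice cut. For large $n$, arbitrary disjunctions also fail.

**Theorem 5.** *Let $P$ be defined by (8). The bound of Theorem 1, for the same range of $s$, holds for every list that implies all $\{0,\frac12\}$-cuts of (8).*

**Proof:** Use $x$ and the slacks $y$ as coordinates. The feasible solutions are the integer points with $y\ge0$ and $y_{uv}\equiv1+x_u+x_v\pmod2$. Every odd cycle $C$ gives the cut $y(C)\ge1$. It induces a facet: there is a root with the unit of slack on any prescribed edge of $C$, and we may add 2 to any $x_u$ or to any slack outside $C$.

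Let $L$ be the least odd integer with $L\ge1400\log s$, define $h$ as before, and suppose $q\le2^{h/10}$. Close each route through one further vertex, obtaining a cycle of odd length $h(L+1)+1$. Lemmas 1 and 3, with a single label, give a disjunction and a network. Regard the network as undirected, with source and sink identified. Write points as $(y^G,\omega)$, where $y^G$ contains the slacks on the network and $\omega$ all other coordinates.

For each $t\in\mathcal O^L$, the vector of lengths $y^G(t)$ extends to a feasible solution $(y^G(t),\omega_t)$. To see this, let $\pi$ be 0 before position $g$ and 1 after it. At vertex $(j,a)$ of strip $i$, let $\pi=a+t_{i1}+\dots+t_{ij}$. Take $x$ to be $\pi$ plus the layer number counted from the source, modulo 2. This gives the required parity on each edge of the network, and it agrees at the source and the sink.

Choose a vector $\zeta$ of positive even integers that is not orthogonal to the $\omega$-part of any inequality of the disjunction, unless that part is zero. The points $(y^G(t),\omega_t+\rho\zeta)$ are feasible for $\rho=1,2,\dots$, so infinitely many of them satisfy one term. In that term, the slack of every inequality involving $\omega$ increases strictly along $\zeta$.

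Some term serves at least a fraction $1/s$ of the $t$ in this way. Its inequalities not involving $\omega$ define a polytope $T\subseteq[0,1]^{L^2}$ containing those $t$. For any $t\in T$ and large $\rho$, the point $(y^G(t),\rho\zeta)$ lies in $P$ and satisfies the whole term. By (2), nine tenths of the parity functions are therefore non-negative on $T$. This contradicts Lemma 2. □

## 7. Discussion and conclusions

A class of inequalities can have an efficient separation algorithm and a compact extended formulation, and each member can be a split cut, without the class following from any short list of explicit disjunctions. The Möbius ladder inequalities have all of these properties. Choosing the disjunctions according to the fractional point, as Letchford does, therefore achieves something that no fixed polynomial-size list can achieve in one round.

Counting the inequalities in the terms is essential. If terms could be given by separation oracles at no charge, every efficiently separable class would form a disjunction with one term.

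Several questions remain open. There is a logarithmic gap in the exponent in Corollary 1. The bound on the number of rounds in Theorem 4 may be far from tight, and that theorem does not cover Möbius ladders when the dicycle inequalities are free. Finally, our arguments need solutions that are roots of exponentially many inequalities at once. A travelling salesman tour is a root of only $O(n^2)$ subtour elimination inequalities, so that class appears to require a different method.
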